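# Identifiability of Time-Varying, Non-Gradient Population Dynamics from Their Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference aims to recover how individuals move and proliferate from snapshots of a population. Existing guarantees assume that the drift is a gradient or that it does not change over time. Without these assumptions, rotation, noise and growth can be traded against each other without altering any snapshot. We show that these ambiguities disappear when the dynamics contain a generic leaky ReLU network. The drift and the growth rate may be arbitrary analytic functions of time and state, plus a network of any depth whose first layer has at least $d+1$ units, where $d\ge2$ is the dimension. For almost all network parameters, the marginals on a time interval determine the drift, the full diffusion matrix and the growth rate on that interval. This holds for every initial distribution, and against all piecewise analytic alternatives, including networks of any architecture. The proof uses logarithmic singularities that the density develops where two kinks of the network meet. We also show that the width $d+1$ is optimal and give a consistent estimator.

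## 1 Introduction

Many processes can only be measured by destroying the individuals that undergo them. Single-cell sequencing is the leading example: an experiment reports the distribution of cell states at each time, but never the same cell twice. Trajectory inference fits a stochastic differential equation to such data in order to predict ancestors and fates (Hashimoto et al., 2016; Schiebinger et al., 2019). These predictions are meaningful only if the marginals determine the equation.

Weinreb et al. (2018) described several reasons why they may not. Circulation along level sets of the density is invisible. Spreading caused by noise can be attributed to the drift. Finally, transport from one region to another looks like death in the first and birth in the second.

Current theory avoids these problems in one of two ways. The first is to assume a gradient drift, which rules out the rotation found in cell cycles and other feedback systems (Lavenant et al., 2024; Guan et al., 2026). The second is to assume time-independent dynamics, so that many marginals constrain the same vector field (Guan et al., 2024; Nguyen and Malysheva, 2026). In practice, drift and growth are often fitted as networks of both time and state (Sha et al., 2024; Zhang et al., 2025). Each time then brings $d+1$ new unknown functions and a single scalar equation. To our knowledge, it has remained open whether an expressive class of such models can be identified from marginals alone.

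We answer this question positively for dynamics with a generic leaky ReLU component. No potential, causal graph, intervention or known noise level is required. The competing model need not share the architecture or the activation function of the true one. For one hidden layer, the genericity condition is an explicit list of polynomial inequalities.

Section 2 sets up the problem and Section 3 states the identifiability theorem. Section 4 shows that its width requirement is sharp, and Section 5 treats estimation. Related work is discussed in Appendix A, and the proofs follow it.

## 2 Background

### 2.1 Population Dynamics

A *model* is a triple $\theta=(D,b,g)$. It consists of a constant symmetric positive definite matrix $D$, a continuous drift $b(t,x)\in\mathbb R^d$ and a continuous net growth rate $g(t,x)\in\mathbb R$. Individuals follow $dX_t=b\,dt+\sqrt{2D}\,dW_t$ and proliferate at net rate $g$. Their expected density satisfies

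$$\partial_tp=\operatorname{tr}(D\nabla^2p)-\operatorname{div}(bp)+gp. \tag{1}$$

Throughout, $d\ge 2$, the operators $\nabla$, $\operatorname{div}$ and $\Delta$ act on $x$, and $I$ is a nonempty open time interval. A *solution* is a positive continuous function on $I\times\mathbb R^d$ that satisfies (1) in the sense of distributions. Positivity and continuity are automatic after the initial time (Bogachev et al., 2015). We write $\varphi=\log p$ and $\rho(r)=\max(r,0)$.

### 2.2 Non-identifiability from Marginals

Let $p$ be a smooth solution. For every positive definite $D'$ and every smooth vector field $w$, it also solves (1) for the model

$$\big(D',\; b+w+(D'-D)\nabla\varphi,\; g+\operatorname{div}(pw)/p\big). \tag{2}$$

If $w=Q\nabla\varphi$ with $Q$ antisymmetric, the growth rate is unchanged. None of the three components is therefore identifiable without restricting the model class.

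## 3 A Theory of Identifiability for Time-Varying Population Dynamics

### 3.1 Model Classes and Identifiability

We first describe the ground truth.

**Definition 1 (Network model).** Let $h(t,x)$ be the last hidden layer of a fully connected network with biases and activation $\sigma(r)=\max(r,\alpha r)$. We assume $0<\alpha<1$, and also allow $\alpha=0$ when there is one hidden layer. A *network model* has

$$b=b_0+Bh,\qquad g=g_0+\eta\cdot h,$$

where $B$ is a matrix, $\eta$ is a vector, and $b_0,g_0$ are real analytic on $\mathbb R^{1+d}$.

The terms $b_0$ and $g_0$ are unknown and nonparametric. They may represent decay, polynomial reactions or periodic forcing. The alternatives range over a larger class.

**Definition 2 (Piecewise analytic model).** A continuous map on $\mathbb R^{1+d}$ is *piecewise analytic* if every nonempty open set has a nonempty open subset on which the map agrees with a real analytic map defined on all of $\mathbb R^{1+d}$. A model is piecewise analytic if $b$ and $g$ are.

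This class is closed under sums and products. It is also closed under composition with the ReLU, leaky ReLU, ELU, tanh, sigmoid, softplus, GELU and SiLU activations, because an analytic function has constant sign on a smaller open set. It thus contains every feedforward network built from these operations.

Snapshots do not always reveal the size of the population, so we allow an unknown normalization.

**Definition 3 (Identifiability).** A model $(D,b,g)$ is *identifiable* if the following holds for every $I$ and every solution $p$. Whenever a piecewise analytic model $(D',b',g')$ has a solution of the form $m(t)\,p(t,x)$,

$$D'=D,\qquad b'=b,\qquad g'=g+\dot m/m\qquad\text{on }I\times\mathbb R^d.$$

The two models then move individuals by the same stochastic equation and assign them the same relative growth. If population sizes are observed, then $m=1$ and $g'=g$.

The presence of kinks does not by itself give identifiability.

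**Example 1 (Counterexample).** Let $a_i(t,x)$ be affine functions and $\kappa_i$ real numbers. Set

$$\varphi=-\tfrac M2|x|^2+\tfrac12\textstyle\sum_i\kappa_i\,\rho(a_i)^2,$$

with $M$ large. Then $p=e^\varphi$ solves (1) for $\big(D,(D+Q)\nabla\varphi,\partial_t\varphi\big)$, for every $D$ and every antisymmetric $Q$. All of these are network models with the same hidden layer.

### 3.2 Identifiability Result for Generic Networks

Our main result shows that Example 1 is exceptional.

**Theorem 1 (Identifiability Theorem).** *Fix $D$ and an architecture of any depth whose first hidden layer has at least $d+1$ units. For Lebesgue-almost all hidden weights, biases and matrices $B$, the network model is identifiable for every choice of $b_0$, $g_0$ and $\eta$.*

*For one hidden layer, with units $\sigma(\tau_it+W_i\cdot x+c_i)$ and columns $B_i$ of $B$, the following conditions suffice.*

1. *Any $d$ of the vectors $W_i$, and any $d+1$ of the vectors $(\tau_i,W_i)$, are linearly independent.*
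2. *With $\kappa_i=B_i\cdot W_i/(W_i^\top DW_i)$, every pair $i\neq j$ satisfies*

$$\kappa_j\,B_i\cdot W_j+\kappa_i\,B_j\cdot W_i-2\kappa_i\kappa_j\,W_i^\top DW_j\ne0. \tag{3}$$

The proof is given in Appendices B–D. Inside a linear region of the network, $\varphi$ is analytic in $x$. An equation that it satisfies on a small open set therefore holds up to the corners of the region. At a corner, $\varphi$ contains a term $\operatorname{Re}(c\,z^k\log z)$, where $z$ is a complex coordinate normal to two kinks and $k\in\{2,4\}$. A competitor with analytic pieces must be compatible with these logarithms. Their shape determines $D$ up to scale, their motion fixes the scale, and they then force the drifts to agree.

The left side of (3) vanishes in Example 1. The conditions are invariant under rescaling $B$, so any analytic model becomes identifiable after adding $d+1$ ReLU units with arbitrarily small output weights. Deep networks with $\alpha=0$ must be excluded, since $h$ is then constant on an open set of parameters.

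### 3.3 Extension to Count Observations

Suppose that a state $x$ is observed through independent Poisson counts with means $e^{x_j}$. The generating function of the counts gives the Laplace transform of $(e^{x_j})_j$ on an open set, and hence the law of $x$. This is the classical reduction for Poisson mixtures (Teicher, 1961), used for deep generative models by Lopez et al. (2024). Theorem 1 therefore applies to such data unchanged.

## 4 Impact of Network Width

A narrow first layer moves all the kinks rigidly, which can hide the noise level.

**Proposition 1 (Optimality of the width).** *Fix $D$ and an architecture whose first hidden layer has at most $d$ units. For almost all parameters, there is an affine $b_0$ such that the network model with $g=0$ is not identifiable.*

The proof is in Appendix E. At width exactly $d$, the noise level is the only obstruction: if $\operatorname{tr}D$ is known, the proof of Theorem 1 goes through without its second step.

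## 5 Consistent Estimation

Suppose that $p$ is integrable, and that we observe independent pairs $(t_n,x_n)$, $n\le N$, with density proportional to $p$. Each individual is thus seen once, at its own time.

Let $\Theta$ be a class of piecewise analytic models that is compact for locally uniform convergence. An example is a fixed architecture with bounded parameters, with $D$ in a compact set. Define

$$\mathcal L_\theta\psi=\partial_t\psi+\operatorname{tr}(D\nabla^2\psi)+b\cdot\nabla\psi+g\psi.$$

Choose functions $\psi_1,\psi_2,\dots$ with dense span in $C_c^\infty(I\times\mathbb R^d)$, scaled so that $|\mathcal L_\theta\psi_r|\le2^{-r}$ for all $\theta\in\Theta$.

**Proposition 2 (Consistency).** *If the true model is identifiable and belongs to $\Theta$, then minimizers over $\Theta$ of*

$$\sum_{r\ge1}\Big(\frac1N\sum_{n=1}^N\mathcal L_\theta\psi_r(t_n,x_n)\Big)^2$$

*converge to it almost surely, locally uniformly on $I\times\mathbb R^d$.*

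The proof is in Appendix E.

## 6 Conclusion

Neither a potential nor time-independence is needed to identify population dynamics from marginals. A generic leaky ReLU component determines rotation, noise and growth together, including their unknown analytic parts. The result requires exact kinks and a constant diffusion matrix, and we prove no convergence rate. Since the information is carried by weak singularities, estimation may be poorly conditioned. Quantitative stability and state-dependent noise remain open.

# Appendices

## A Related Work

**Gradient Dynamics.** Hashimoto et al. (2016) identify a time-independent potential when the diffusivity is known. Lavenant et al. (2024) allow the potential to vary in time, again with known diffusivity and without identifying growth. Guan et al. (2026) identify a time-independent potential together with a scalar diffusivity from non-stationary marginals. They also show that this can fail for time-varying parameters. Theorem 1 trades the gradient assumption for a generic network component, and identifies all three parts of the model.

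**Time-Independent Dynamics.** Guan et al. (2024) treat linear drifts. Nguyen and Malysheva (2026) treat non-gradient drifts and time-independent growth by combining the constraints from differently shaped marginals. Results for steady states use interventions (Zweig et al., 2025) or graph structure (Schwank and Drton, 2026). In our setting, the drift is dense and differs from one marginal to the next.

**Piecewise Affine Models and Corners.** Kivva et al. (2022) identify piecewise affine decoders by analytically continuing a density identity that holds on one piece. Lopez et al. (2024) use that rigidity to exclude state-dependent rotations. We also continue an identity from one piece, in Appendix D. Logarithmic corner expansions are classical (Kondratiev, 1967), and corners are known to be detectable in inverse scattering (Blåsten et al., 2014). The general position property (G2) below is standard (see Hanin and Rolnick, 2019).

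## B Geometry of Generic Networks

In Appendices B–D we take $D$ to be the identity. The substitution $x=D^{1/2}\tilde x$ achieves this. It preserves both model classes, acts on the parameters by an invertible linear map, and leaves (3) unchanged.

### B.1 Cells and Corner Coefficients

Let $a_j(t,x)$ be the preactivation of hidden unit $j$, with the first layer numbered first. Write $i\prec j$ if $i$ is in an earlier layer than $j$.

A *pattern* $s$ assigns a sign to each unit. Replacing $\sigma$ by its linear branch of that sign gives an affine network, with preactivations $a_j^s$. For a fixed pattern, put

$$A_j=-s_ja_j,\qquad \ell_j=-s_ja_j^s,\qquad n_j=\nabla\ell_j.$$

The output $\sigma(a_j)$ exceeds its linear branch by $(1-\alpha)\rho(A_j)$. Propagating these differences through the affine network gives

$$A_j=\ell_j+\sum_{i\prec j}\vartheta_{ij}\,\rho(A_i),\qquad h=\text{affine}+\sum_jy_j\,\rho(A_j). \tag{4}$$

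Up to factors $\pm(1-\alpha)$, $\vartheta_{ij}$ is the derivative of $a_j^s$ with respect to the output of unit $i$, and $y_j$ is the derivative of the last layer with respect to the output of unit $j$. Set $\beta_j=By_j$.

By induction on layers, all $A_j\le0$ at a point if and only if all $\ell_j\le0$ there, and then $A_j=\ell_j$. The *cell* of $s$ is the open polyhedron in $\mathbb R^{1+d}$ where all $\ell_j<0$. Its *slices* are its sections at fixed times.

For units with linearly independent $n_i,n_j$, we define a *corner coefficient*. If the units share a layer, it is

$$\mu_{ij}=\kappa_j\,\beta_i\cdot n_j+\kappa_i\,\beta_j\cdot n_i-2\kappa_i\kappa_j\,n_i\cdot n_j,\qquad\kappa_i=\frac{\beta_i\cdot n_i}{|n_i|^2}.$$

If $i\prec j$, it is $\chi_{ij}=\beta_j\cdot V_{ij}$, where

$$V_{ij}=\int_0^{2\pi}\nabla\big[\rho\big(n_j\cdot x+\vartheta_{ij}\,\rho(n_i\cdot x)\big)\big]\,e^{2\mathrm i\theta}\,d\theta.$$

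Here $x$ runs over the unit circle of $\operatorname{span}(n_i,n_j)$, with polar angle $\theta$.

**Lemma 1 (Genericity).** *For almost all parameters, the following hold.*

- **(G1)** *The first layer satisfies condition 1 of Theorem 1.*
- **(G2)** *For all but finitely many $t$, and in every pattern, any family of functions $\ell_j(t,\cdot)$ with a common zero has linearly independent gradients. We call these times regular.*
- **(G3)** *In every pattern, all corner coefficients are nonzero.*

*For one hidden layer, conditions 1 and 2 of Theorem 1 imply all three.*

*Proof.* (G1) excludes the zeros of finitely many determinants.

For (G2), fix the weights, a pattern and a family with dependent gradients. Choose a nontrivial relation $\sum_j\lambda_jn_j=0$. Then $\sum_j\lambda_j\ell_j=c_1t+c_0$, where $c_0$ is a linear function of the biases. This function is nonzero, because the bias of a deepest unit with $\lambda_j\ne0$ occurs in only one term. For almost all biases $c_0\ne0$, so the family has a common zero for at most one $t$. There are finitely many patterns and families.

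For (G3), each $\vartheta_{ij}$ and $y_j$ is a nonzero polynomial in the hidden weights, as one sees by setting all weights to one. Fix weights for which none vanishes. It suffices to show that each corner coefficient is a nonzero polynomial in $B$.

For $\mu_{ij}$, take $B=e\,\xi^\top$, where $e\cdot n_i=0$ and $e\cdot n_j$, $\xi\cdot y_i$, $\xi\cdot y_j$ are nonzero. Then

$$\mu_{ij}=(\xi\cdot y_i)(\xi\cdot y_j)(e\cdot n_j)^2/|n_j|^2\ne0.$$

For $\chi_{ij}$, we must show that $V_{ij}\ne0$. Identify the plane with $\mathbb C$, and view the gradient in the integrand as a complex function $G(\theta)$. It takes the values $0$, $n_j$ and $n_j+\vartheta_{ij}n_i$ on three sectors. These are separated by rays on three distinct lines, with unit directions $\omega_1,\omega_2,\omega_3$.

The gradient of a continuous function jumps in the normal direction. The jumps of $G$ are therefore $\mathrm im_q\omega_q$, with real $m_q\ne0$. They sum to zero, so $\sum m_q\omega_q=0$, and by conjugation $\sum m_q\omega_q^{-1}=0$. Integration by parts gives

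$$\int_0^{2\pi}G\,e^{2\mathrm i\theta}d\theta=-\tfrac12\sum_q m_q\omega_q^3.$$

If $V_{ij}=0$, then $\sum_q(m_q/\omega_q)(\omega_q^2)^r=0$ for $r=0,1,2$. The $\omega_q^2$ are distinct, so this Vandermonde system forces $m_q=0$, a contradiction.

For one hidden layer, condition 1 implies (G2), because any $d+1$ units vanish together at exactly one point of space-time. In every pattern, $\mu_{ij}$ is $(1-\alpha)^2$ times the left side of (3). ∎

### B.2 Vertices and Their Velocities

Assume (G1)–(G3) from now on. By (G2), the union of the cells is dense.

Consider a nonempty slice at a regular time $t_0$. By (G1) it contains no line, so its closure has a vertex $v$. By (G2), the set $J$ of units that vanish at $(t_0,v)$ has exactly $d$ elements, and $(n_j)_{j\in J}$ is a basis. Define the *velocity* $\nu$ by

$$(\partial_t+\nu\cdot\nabla)\ell_j=0,\qquad j\in J.$$

Near $(t_0,v)$, only the units in $J$ contribute to the sums in (4). By induction, each $A_j$ with $j\in J$ is therefore locally constant in the direction $(1,\nu)$. It follows that $\nu$ is the same for all cells that share the vertex. Moreover, $v(t)=v+(t-t_0)\nu$ remains a vertex for $t$ near $t_0$.

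**Lemma 2 (Special vertices).** *At every regular time:*

*(a) some slice has a vertex with $J=\{1,\dots,d\}$;*

*(b) some slice has two vertices $v,v'$ with different velocities, whose extended paths satisfy $v(t^*)=v'(t^*)$ for some $t^*\in\mathbb R$.*

*Proof.* By (G2), no other unit vanishes at the common zero of units $1,\dots,d$. This gives (a).

For (b), consider the line on which units $1,\dots,d-1$ vanish. By (G2), it has finitely many points where another unit vanishes, and exactly one other unit vanishes at each. Units $d$ and $d+1$ give two such points. Between consecutive points the other units have constant sign, so consecutive points are vertices of a common slice.

The points given by units $d$ and $d+1$ have different velocities. Otherwise $(1,\nu)$ would be orthogonal to $d+1$ linearly independent vectors. Hence some consecutive pair has different velocities. Their paths are non-parallel lines in the two-dimensional plane $\{a_1=\dots=a_{d-1}=0\}\subset\mathbb R^{1+d}$, so they meet. ∎

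## C Corner Singularities of the Density

### C.1 Preliminary Results

We write $\psi=O_1(|x|^a)$ if $|\psi|+|x||\nabla\psi|\le C|x|^a$ near $0$. Given nonzero linear forms $\ell_j$, let $\mathcal A$ be the space of functions

$$P_0+\sum_jP_j\,\mathbf 1\{\ell_j>0\},$$

where $P_0$ and the $P_j$ are polynomials. Part (ii) below is classical (Bers, 1955; Caffarelli and Friedman, 1985).

**Lemma 3 (Poisson equation).** *Let $k\ge2$ be an integer.*

*(i) Let $f$ be homogeneous of degree $k-2$ on $\mathbb R^n$, $n\ge2$, and bounded on the unit sphere. Then $\Delta S_f=f$ for some $C^1$ function*

$$S_f=|x|^k\,\Phi(x/|x|)+Y(x)\log|x|,$$

*where $Y$ is a homogeneous harmonic polynomial of degree $k$. If $n=2$, then on any sector where $f$ is a polynomial,*

$$S_f=\text{polynomial}+\operatorname{Re}(c\,z^k\log z),\qquad z=x_1+\mathrm ix_2.$$

*Here $c\ne0$ if and only if $\int_0^{2\pi}fe^{\mathrm ik\theta}d\theta\ne0$ on the unit circle.*

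*(ii) If $\psi\in C^1$ and $\Delta\psi=O(|x|^{k-3/2})$, then $\psi$ is a polynomial plus $O_1(|x|^{k+1/2})$.*

*(iii) If $\psi\in C^1$ and $\Delta\psi\in\mathcal A+O(|x|^{k-3/2})$, then $\psi\in(\mathcal A\cap C^1)+O_1(|x|^{k+1/2})$.*

*Proof.* (i) On the sphere, the equation reads

$$\big(\Delta_{\mathbb S}+k(k+n-2)\big)\Phi=f-(2k+n-2)Y.$$

Let $(2k+n-2)Y$ be the spherical harmonic component of $f$ of degree $k$. The Fredholm alternative gives a solution $\Phi$, and elliptic regularity makes it $C^1$.

For $n=2$, write $Y=\operatorname{Re}(cz^k)$. On the sector, $S_f-\operatorname{Re}(cz^k\log z)$ is homogeneous of degree $k$ and has polynomial Laplacian. After subtracting a homogeneous polynomial it is harmonic. It is then a combination of $\operatorname{Re}z^k$ and $\operatorname{Im}z^k$.

(ii) Let $\Gamma$ be the fundamental solution of $\Delta$. Let $N(x,y)$ be $\Gamma(x-y)$ minus its Taylor polynomial of degree $k$ at $x=0$, which is harmonic in $x$. The kernel $N$ is homogeneous of degree $2-d$. The function $|N(x,y)||y|^{k-3/2}$ is $O(|y|^{1/2-d})$ at $0$ and $O(|y|^{-1/2-d})$ at infinity, so its integral over $y$ equals $C|x|^{k+1/2}$.

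Hence $V=\int N(\cdot,y)\Delta\psi(y)\,dy$, taken over a small ball, is $O(|x|^{k+1/2})$. The interior gradient estimate on $B(x,|x|/2)$ upgrades this bound to $O_1$. Finally, $\psi-V$ is harmonic, and we take its Taylor expansion.

(iii) The map $P\mapsto\Delta(\ell_j^2P)$ is injective on homogeneous polynomials of a given degree, as the lowest power of $\ell_j$ shows. It is therefore onto. So every element of $\mathcal A$ is the Laplacian of some $P_0+\sum_j\rho(\ell_j)^2P_j$. Subtract this function and apply (ii). ∎

### C.2 Expansion at a Vertex

Fix a vertex at a regular time in $I$. Use the moving coordinates $(t_0+t,\;v+x+t\nu)$, in which (1) holds with $b-\nu$ in place of $b$. The functions $\ell_j$, $j\in J$, are now linear forms in $x$ alone. Near the origin, (4) gives

$$b=\text{smooth}+H(x),\qquad H=\sum_{j\in J}\beta_j\,\rho(A_j),\qquad g=\text{smooth}+\sum_{j\in J}(\eta\cdot y_j)\,\rho(A_j). \tag{5}$$

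Here the $A_j$ are independent of $t$, piecewise linear and positively homogeneous. We extend them to $\mathbb R^d$ by homogeneity. Locally, the slice is the cone $K=\{\ell_j<0,\ j\in J\}$.

Let $u=\partial_t\varphi$ in these coordinates. In the original coordinates, $u=(\partial_t+\nu\cdot\nabla)\varphi$.

**Lemma 4 (Regularity).** *At $t=0$ and near $x=0$, we have $\varphi,\partial_tu\in C^{1,1/2}$ and $u\in C^{2,1/2}$. Moreover,*

$$\Delta\varphi=\operatorname{div}b-g+u+(b-\nabla\varphi)\cdot\nabla\varphi, \tag{6}$$

$$\Delta u=\partial_t(\operatorname{div}b-g)+\partial_tu+(b-2\nabla\varphi)\cdot\nabla u+\partial_tb\cdot\nabla\varphi. \tag{7}$$

*Proof.* We use three interior estimates (Ladyzhenskaya et al., 1968). Let $f\in L^q_{\rm loc}$ with $1<q<\infty$.

- If $(\partial_t-\Delta)f=\operatorname{div}F+f_0$ with $F,f_0\in L^q_{\rm loc}$, then $\nabla f\in L^q_{\rm loc}$.
- If $(\partial_t-\Delta)f\in L^q_{\rm loc}$, then $f\in W^{2,1}_{q,\rm loc}$.
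- For large $q$, functions in $W^{2,1}_{q,\rm loc}$ and their spatial gradients are jointly continuous and locally $C^{1/2}$ in $x$.

The first estimate applied to (1) gives $\nabla p\in L^q_{\rm loc}$ for all $q$. Since $b$ is locally Lipschitz, the second gives $p\in W^{2,1}_{q,\rm loc}$. By (5), the time derivatives of $b$ and $g$ are smooth. Differentiating (1) in $t$ and repeating both steps shows inductively that every time derivative of $p$ lies in $W^{2,1}_{q,\rm loc}$. Since $p>0$, every time derivative of $\varphi$ is $C^{1,1/2}$ in $x$.

Equation (6) is (1) divided by $p$, and (7) is its time derivative. They hold at each fixed time, because every term is continuous in $t$ as a distribution in $x$. The right side of (7) is $C^{1/2}$, so Schauder's estimate gives $u\in C^{2,1/2}$. ∎

We work at $t=0$ for the rest of this appendix. We say that $\varphi$ has *profile* $S$ of *order* $k$ if there are polynomials $Q_\varepsilon$ of degree at most $k$ such that

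$$\varepsilon^{-k}\varphi(\varepsilon x)-Q_\varepsilon(x)\to S(x)\quad\text{in }C^1_{\rm loc}(K)\text{ as }\varepsilon\to0.$$

For a pair $i,j\in J$, the *ridge* $R_{ij}$ is the set where $\ell_i=\ell_j=0$ and the other forms indexed by $J$ are negative. Choose an orthonormal basis $e,e'$ of $\operatorname{span}(n_i,n_j)$, and put $\zeta=e+\mathrm ie'$ and $z=\zeta\cdot x$. The pair is *logarithmic* if there is a ball centered on $R_{ij}$ such that, on its intersection with $K$,

$$S=\operatorname{Re}(c\,z^k\log z)+F.$$

Here $c\ne0$, and $F$ is analytic on the whole ball.

**Lemma 5 (Logarithmic profile).** *The function $\varphi$ has a profile of order $k\in\{2,4\}$, and every unit of $J$ belongs to a logarithmic pair. If $J$ lies in one layer, every pair is logarithmic. On $K$, the function $u$ is a polynomial plus $O(|x|^{k-1/2})$.*

*Proof.* **Several layers.** Take $k=2$. By (6) and Lemma 4,

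$$\Delta\varphi=\operatorname{div}H+\text{const}+O(|x|^{1/2}).$$

Let $S=S_{\operatorname{div}H}$. Lemma 3 gives $\varphi=\text{polynomial}+S+O_1(|x|^{5/2})$. Since $\varepsilon^{-2}S(\varepsilon x)=S(x)+Y(x)\log\varepsilon$, the function $S$ is a profile.

Let $i\prec j$ in $J$. Near a point of $R_{ij}$, we have

$$H=\beta_i\,\rho(\ell_i)+\beta_j\,\rho\big(\ell_j+\vartheta_{ij}\,\rho(\ell_i)\big).$$

The divergence of the right side is a function $f$ of $z$ alone, and $S-S_f(z)$ is harmonic near that point. The indicator of a half-plane has zero second Fourier coefficient. So the second Fourier coefficient of $f$ is $\chi_{ij}\ne0$, and the pair is logarithmic by Lemma 3(i). Every unit of $J$ belongs to such a pair. The claim on $u$ follows from Lemma 4.

**One layer.** Take $k=4$. Now $A_j=\ell_j$ for $j\in J$, and we write $\rho_j=\rho(\ell_j)$. By (5) and Lemma 4,

$$\operatorname{div}b-g+u\in\mathcal A+O(|x|^{5/2}).$$

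We apply (6) three times. First, $\operatorname{div}H=\Delta\sum_j\kappa_j\rho_j^2/2$, so Lemma 3(ii) gives

$$\nabla\varphi=\text{affine}+\sum_j\kappa_j\rho_jn_j+O(|x|^{3/2}). \tag{8}$$

Second, (8) shows that $\Delta\varphi\in\mathcal A+O(|x|^{3/2})$. By Lemma 3(iii), the entries of $\nabla\varphi$ lie in $\mathcal A+O(|x|^{5/2})$.

Third, expand $(b-\nabla\varphi)\cdot\nabla\varphi$ up to degree two. Both factors are continuous, so their terms of degree zero are constant. Only the product of their terms of degree one can therefore leave $\mathcal A$. By (5) and (8), the coefficient of $\rho_i\rho_j$ in that product is

$$(\beta_i-\kappa_in_i)\cdot\kappa_jn_j+(\beta_j-\kappa_jn_j)\cdot\kappa_in_i=\mu_{ij}.$$

Let $U_{ij}$ be the planar solution of $\Delta U_{ij}=\rho_i\rho_j$ from Lemma 3(i), and set $S=\sum_{i<j}\mu_{ij}U_{ij}$. Lemma 3(iii) gives $\varphi-S\in\mathcal A+O_1(|x|^{9/2})$. Elements of $\mathcal A$ are polynomials on $K$, so $S$ is a profile.

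On the unit circle, $\rho_i\rho_j$ is a positive multiple of $\sin\theta\,\sin(\omega-\theta)$ on an arc $0<\theta<\omega$ with $0<\omega<\pi$, and is zero elsewhere. We compute

$$\int_0^\omega\sin\theta\,\sin(\omega-\theta)\,e^{4\mathrm i(\theta-\omega/2)}d\theta=\frac12\int_{-\omega/2}^{\omega/2}(\cos2r-\cos\omega)\cos4r\,dr=\frac{\sin^3\omega}{6}\ne0.$$

Thus $U_{ij}$ has a nonzero logarithmic term. The complex coordinates of the other pairs do not vanish on $R_{ij}$, so their terms extend analytically from $K$ across that ridge. Since $\mu_{ij}\ne0$, the pair is logarithmic.

Finally, (8) and Lemma 4 place the right side of (7) in $\mathcal A+O(|x|^{3/2})$. Lemma 3(iii) gives $u\in\mathcal A+O(|x|^{7/2})$. ∎

### C.3 Equations Compatible with a Logarithm

**Lemma 6 (Rigidity).** *Let $w$ be a vector field and $\gamma$ a function, both analytic near $0$. Let $i,j$ be a logarithmic pair.*

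*(a) Suppose that a constant symmetric matrix $E$ satisfies, on $K$ near $0$,*

$$\operatorname{tr}(E\nabla^2\varphi)+\nabla\varphi\cdot E\nabla\varphi+w\cdot\nabla\varphi=\gamma.$$

*Then the bilinear form $E$ is a multiple of the Euclidean one on $\operatorname{span}(n_i,n_j)$.*

*(b) Suppose that $w=w_r+O(|x|^{r+1})$, with $w_r$ a homogeneous polynomial of degree $r\ge0$. If, on $K$,*

$$w\cdot\nabla\varphi=\gamma+O(|x|^{r+k-1/2}),$$

*then $n_i\cdot w_r=n_j\cdot w_r=0$ identically.*

*Proof.* Locally uniformly on $K$,

$$(\nabla\varphi)(\varepsilon x)=G_\varepsilon(x)+\varepsilon^{k-1}\big(\nabla S(x)+o(1)\big),\qquad G_\varepsilon=\varepsilon^{k-1}\nabla Q_\varepsilon.$$

The polynomials $G_\varepsilon$ stay bounded, because $\nabla\varphi$ does. Evaluate each equation at $\varepsilon x$, and replace $w,\gamma$ by Taylor polynomials of a fixed, sufficiently high degree.

In (a), all terms but the first equal a polynomial plus $O(\varepsilon^{k-1})$. The first is $\varepsilon^{k-2}\operatorname{tr}\big(E\nabla^2(Q_\varepsilon+S)\big)+o(\varepsilon^{k-2})$ in the sense of distributions. Dividing by $\varepsilon^{k-2}$ shows that $\operatorname{tr}(E\nabla^2S)$ is a limit of polynomials of bounded degree. It is therefore a polynomial on $K$. In (b), dividing by $\varepsilon^{r+k-1}$ shows in the same way that $w_r\cdot\nabla S$ is a polynomial.

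Now insert the form of $S$ near the ridge. We obtain $\operatorname{Re}(P\log z)=F_1$, with $F_1$ analytic on the whole ball. In (a) and (b) respectively, the complex polynomial $P$ is

$$c\,k(k-1)(\zeta^\top E\zeta)\,z^{k-2}\qquad\text{and}\qquad c\,k\,(\zeta\cdot w_r)\,z^{k-1}.$$

Continue this identity analytically once around $\{z=0\}$. The logarithm gains $2\pi\mathrm i$, so $\operatorname{Im}P=0$ and $P\log|z|=F_1$. Restrict to any line through the center of the ball on which $z$ is not constant. A nonzero polynomial in $s$ times $\log|s|$ is not analytic at $s=0$. Hence $P$ vanishes on all these lines, and $P=0$.

Thus $\zeta^\top E\zeta=0$ in (a), and $\zeta\cdot w_r=0$ in (b). Real and imaginary parts give the claims. ∎

## D Proof of Theorem 1

Assume (G1)–(G3), and let $m(t)p$ be a solution for a piecewise analytic model $(D',b',g')$. For a nonzero test function $\psi(x)\ge0$, equation (1) shows that $\int\psi p$ and $m\int\psi p$ are both $C^1$ in $t$. Hence $m$ is $C^1$.

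A *box* is a nonempty open set $I_0\times O\subset I\times\mathbb R^d$ that lies in one cell, and on which $b',g'$ agree with maps $\hat b',\hat g'$ analytic on $\mathbb R^{1+d}$. Every nonempty open subset of $I\times\mathbb R^d$ contains a box. Let $\hat b,\hat g$ be the globally analytic maps that agree with $b,g$ on the cell.

A solution of a linear parabolic equation with analytic coefficients is smooth, and analytic in the space variables (Friedman, 1958). This applies to $p$ in each cell. On the box, we have

$$\partial_t\varphi=\Delta\varphi+|\nabla\varphi|^2-\hat b\cdot\nabla\varphi-\operatorname{div}\hat b+\hat g, \tag{9}$$

$$\partial_t\varphi=\operatorname{tr}(D'\nabla^2\varphi)+\nabla\varphi\cdot D'\nabla\varphi-\hat b'\cdot\nabla\varphi-\operatorname{div}\hat b'+\hat g'-\dot m/m. \tag{10}$$

Equation (9) holds throughout the cell at times in $I$, so $\partial_t\varphi$ is also analytic in $x$. Slices are convex. Therefore (10) holds on the entire slice, for every $t\in I_0$.

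**Step 1: The diffusion up to scale.** Fix a regular time in $I$, and take the vertex from Lemma 2(a). Choose a box in its cell, at times when the vertex persists, and a regular time in $I_0$.

Subtract (9) from (10) and apply Lemma 6(a) with $E=D'-\mathrm{Id}$. By Lemma 5, every pair is logarithmic, so $D'$ is a multiple of the Euclidean form on each plane $\operatorname{span}(n_i,n_j)$. Two planes that share a vector have the same multiple. Since the $n_j$ form a basis, $D'=\lambda\,\mathrm{Id}$ for some $\lambda>0$.

For every box, subtracting $\lambda$ times (9) from (10) now gives, on its slices,

$$(1-\lambda)\,\partial_t\varphi+w\cdot\nabla\varphi=\gamma, \tag{11}$$

where $w=\hat b'-\lambda\hat b$ and $\gamma=\hat g'-\lambda\hat g-\dot m/m-\operatorname{div}w$.

**Step 2: The scale.** Take the vertices $v,v'$ from Lemma 2(b), with velocities $\nu\ne\nu'$. Choose a box in their common cell, at times when both persist. At $v(t)$, for regular $t\in I_0$, equation (11) reads

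$$\big(w-(1-\lambda)\nu\big)\cdot\nabla\varphi=\gamma-(1-\lambda)u.$$

By Lemma 5, the right side is an analytic function plus $O(|x|^{k-1/2})$ on the cone. Apply Lemma 6(b) with $r=0$ to each logarithmic pair. The vector $w(t,v(t))-(1-\lambda)\nu$ is orthogonal to every $n_j$, $j\in J$, so it vanishes. The same holds at $v'(t)$:

$$w(t,v(t))=(1-\lambda)\nu,\qquad w(t,v'(t))=(1-\lambda)\nu'.$$

Both identities are analytic in $t$, so they hold for all $t\in\mathbb R$. At $t=t^*$ their left sides agree. Since $\nu\ne\nu'$, we conclude that $\lambda=1$.

**Step 3: Drift and growth.** Take any box, any regular $t\in I_0$ and a vertex of its slice. Equation (11) is now $w\cdot\nabla\varphi=\gamma$.

Suppose that $w(t,\cdot)$ is not identically zero. Being analytic on $\mathbb R^d$, it has a lowest nonzero Taylor term $w_r$ at the vertex. By Lemmas 5 and 6(b), $w_r$ is orthogonal to the basis $(n_j)_{j\in J}$, a contradiction. Hence $w(t,\cdot)=0$, and then $\gamma(t,\cdot)=0$.

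So $b'=b$ and $g'=g+\dot m/m$ on every box at regular times. These points are dense in $I\times\mathbb R^d$, and continuity completes the proof. ∎

## E Proofs of the Propositions

**Proof of Proposition 1.** For almost all parameters, the spatial weight vectors of the first layer are linearly independent. Some $\nu$ then satisfies $\tau_i+W_i\cdot\nu=0$ for all first-layer units, so $h(t,x)=h(0,x-t\nu)$.

Choose $M$ larger than the Lipschitz constant of $Bh(0,\cdot)$. The diffusion with matrix $D$ and drift $-My+Bh(0,y)$ has the Lyapunov function $|y|^2$. It therefore has a positive continuous stationary density $p_0$ (Bogachev et al., 2015).

Set $b_0=\nu-M(x-t\nu)$. For every $\lambda>0$, the function $p_0(x-t\nu)$ solves (1) for the piecewise analytic model $\big(\lambda D,\ \nu+\lambda(b-\nu),\ 0\big)$. ∎

**Proof of Proposition 2.** For each $r$, the family $\{\mathcal L_\theta\psi_r:\theta\in\Theta\}$ is compact in the supremum norm, so it obeys the uniform strong law of large numbers. The bound $2^{-r}$ controls the tail of the series. Almost surely, the objective therefore converges uniformly on $\Theta$ to the continuous function $\sum_r(\mathbb E\,\mathcal L_\theta\psi_r)^2$.

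This limit vanishes exactly when $p$ solves (1) for $\theta$, and it vanishes at the true model. Every limit point of the minimizers is thus a zero. By identifiability, it agrees with the true model on $I\times\mathbb R^d$. Compactness of $\Theta$ gives convergence. ∎
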